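# Costs and Thresholds for Convex Surrogates: Sharp Guarantees for the F-measure of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The $F$-measure of a linear classifier is commonly optimized by fitting a support vector machine (SVM) or a logistic regression for several costs, and then thresholding the scores. The reduction that motivates this procedure requires a minimizer of the weighted *0-1* loss, which these learners do not provide. We ask what the procedure itself guarantees when the linear model is misspecified, and answer for log-concave classes of arbitrary dimension, shape and imbalance. Every linear classifier is matched, on both error rates at once, within a factor $e$, and no convex loss achieves a smaller factor. For a minority positive class, the worst case has a discontinuity at the optimal value $F_1^\star=(2e-2)/(2e-1)\approx0.775$. Below this level, every convex loss can return an $F_1$ close to zero. Above it, the SVM reaches at least $2/(e+1)\approx0.538$ and multiplies the optimal Jaccard loss by at most $e-1$. Both constants are optimal among convex losses. With costs alone, or thresholds alone, the SVM can still return an $F_1$ close to zero above this level. For elliptical classes with arbitrary covariances the critical level is $2/3$, and above it the procedure is optimal among all linear classifiers.

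## 1. Introduction

Classifiers for imbalanced problems are often evaluated by the $F$-measure or the Jaccard index, which are not averages of a loss over examples. Puthiya Parambath, Usunier and Grandvalet (2014, 2015) showed that these measures are pseudo-linear in the false negatives and false positives. Over any set of classifiers, they can therefore be maximized by solving cost-sensitive problems for a grid of costs.

That guarantee contains the excess weighted *0-1* risk of the cost-sensitive learner. The experiments of the same authors use linear SVMs and logistic regression, for which this excess risk need not vanish, even with infinite data. Two steps in those experiments have no counterpart in the reduction: the scores are thresholded after cost-sensitive training, and the costs are searched beyond the prescribed interval. This suggests a question about the procedure that is actually run.

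> *How close to the best linear classifier does a convex surrogate get when both the cost and the threshold are tuned, and are both needed?*

Without distributional assumptions, convex surrogates can fail badly (Ben-David et al., 2012). We assume that each class has a log-concave density. The two densities are otherwise unrelated, so neither the log-odds nor the Bayes classifier need be linear. Table 1 gives the answer for $F_1$.

| Classes | Loss | Critical $F_1^\star$ | Guarantee above the critical level |
|---|---|---|---|
| log-concave | logistic, squared hinge | $\frac{2e-2}{2e-1}$ | $1-J\le e\,(1-J^\star)$ and $F_1\ge0.377$ |
| log-concave | hinge | $\frac{2e-2}{2e-1}$ | $1-J\le(e-1)(1-J^\star)$ and $F_1\ge\frac2{e+1}$, both sharp |
| log-concave and elliptical | any of the three | $2/3$ | $F_1=F_1^\star$ |

*Table 1: Cost-sensitive training with thresholding, for a positive prior of at most $1/3$. Here $J$ is the Jaccard index and a star denotes the optimum over linear classifiers. Below the critical level, no convex loss has a positive worst-case guarantee.*

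Our analysis attaches to each fit a point of the feature space, which we call its *pivot*. Thresholding at the pivot is within a factor $e$, for each class separately, of every hyperplane through that point. Changing the cost moves the pivot, and we steer it onto the optimal hyperplane.

Section 2 gives the notation and discusses earlier work. Section 3 contains the guarantees and an algorithm. Section 4 interprets them in terms of multi-objective optimization. Section 5 gives the matching examples, and Section 6 concludes. All proofs are in Appendix A.

## 2. Background and Related Work

### 2.1 Notation and Basic Definitions

The positive class has prior $P\in(0,1)$. The feature vectors of the two classes are $X_+,X_-\in\mathbb R^d$, with means $\mu_+,\mu_-$. A *score* is an affine function $s(x)=\langle w,x\rangle+b$, and it predicts the positive class when $s(x)>0$. Its error rates $\varepsilon(s)=(\varepsilon_+,\varepsilon_-)$ are
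$$\varepsilon_+(s)=\mathbb P(s(X_+)\le0),\qquad \varepsilon_-(s)=\mathbb P(s(X_-)>0).$$

Throughout, **$X_+$ and $X_-$ have log-concave densities**, and no score has $\varepsilon(s)=(0,0)$. The second condition excludes separable problems, where the logistic risk has no minimizer. We call a class *elliptical* if it is also an invertible affine image of a spherically symmetric vector. Two elliptical classes may have different covariances and different radial laws.

Fix $\beta>0$ and let $\nu=(1-P)/(\beta^2P)$. We express the $F_\beta$-measure through the index $J$:
$$J=\frac{1-\varepsilon_+}{1+\nu\varepsilon_-},\qquad 1-J=\frac{\varepsilon_++\nu\varepsilon_-}{1+\nu\varepsilon_-},\qquad F_\beta=\frac{(1+\beta^2)J}{\beta^2+J}.$$
Thus $F_\beta$ increases with $J$, and $J$ is the Jaccard index when $\beta=1$. Writing $\preceq$ for the componentwise order, these formulas give
$$\varepsilon'\preceq k\varepsilon,\ \ k\ge1\quad\Longrightarrow\quad 1-J(\varepsilon')\le k\,(1-J(\varepsilon)),\tag{1}$$
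$$\nu\ge2,\ \ J(\varepsilon)\ge\tfrac12\quad\Longrightarrow\quad \varepsilon_+,\varepsilon_-\le1-J(\varepsilon).\tag{2}$$
For (2), use $J\le1-\varepsilon_+$ and $J\le1/(1+\nu\varepsilon_-)$. When $\beta=1$, the condition $\nu\ge2$ means $P\le1/3$.

For a loss $\ell$ and costs $c=(c_+,c_-)\in(0,\infty)^2$, the surrogate risk is
$$R_c(s)=R_+(s)+R_-(s),\qquad R_\pm(s)=c_\pm\,\mathbb E\,\ell(\pm s(X_\pm)).$$
A minimizer of $R_c$ is a *fit*. Cost-insensitive training corresponds to $c=(P,1-P)$. Thresholding replaces $s$ by $s-\tau$, where $\tau=\pm\infty$ gives the constant classifiers. We compare four quantities:

- $J^\star$, the supremum of $J$ over all scores;
- $J^{\rm CST}$, the supremum over all costs, fits and thresholds;
- $J^{\rm CS}$, the same with the threshold fixed at $0$;
- $J^{\rm T}$, the same as $J^{\rm CST}$ with the costs fixed at $(P,1-P)$.

We consider the hinge loss $(1-t)_+$ and a family of smooth losses. A loss is *regular* if $\ell(t)=\int_t^\infty g$, where $g\ge0$ satisfies:

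1. $g$ is continuous and log-concave;
2. $\{g>0\}=(-\infty,t_0)$ with $0<t_0\le\infty$, and $g$ is strictly decreasing there;
3. $\ln g(t)=o(|t|)$ as $t\to-\infty$.

The logistic loss, with $g(t)=1/(1+e^t)$, and the squared hinge loss, with $g(t)=2(1-t)_+$, are regular. Condition 3 excludes the exponential loss, for which changing the cost only shifts the intercept.

We use the following classical facts (see Lovász and Vempala, 2007; Brazitikos et al., 2014, Chapter 2). The last one is Grünbaum's inequality.

**Theorem 1.** *Let $X$ have a log-concave density on $\mathbb R^d$. This density is at most $Ae^{-a\|x\|}$ for some $A,a>0$. For a non-constant score $s$, the density, distribution function and survival function of $s(X)$ are log-concave. Every closed halfspace containing $\mathbb EX$ has probability at least $1/e$.*

### 2.2 Related Work

Musicant et al. (2003) motivated asymmetric SVMs for the $F$-measure by a relaxation. Bascol et al. (2019) tightened the bound of Puthiya Parambath et al., and their bound still depends on the excess *0-1* risk of the learner. Thresholding is consistent when the score approaches the posterior probability (Koyejo et al., 2014). Kotłowski and Dembczyński (2017) bound its regret by the surrogate regret relative to all measurable functions, which stays positive under misspecification. Bao and Sugiyama (2020) and Mohri and Zhong (2026) design new surrogates for such measures, whereas we study the standard ones.

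For the misclassification rate, approximation results usually constrain the marginal law of the features and allow arbitrary labels. In that model logistic regression can have error of order $\sqrt{\rm OPT}$ (Frei et al., 2021; Ji et al., 2022), and localization algorithms reach $O({\rm OPT})$ (Awasthi et al., 2017). Our assumption is on the classes and is not comparable with theirs. It yields sharp constants for each error rate, with no dependence on the prior.

Varying both the cost and the intercept was advocated by Bach et al. (2006). Owen (2007) and Glasserman and Li (2021) describe the fit under extreme imbalance through the means of reweighted classes. The limiting step in our proof of Proposition 4 is a variant of their phenomenon. Anderson and Bahadur (1962) described the admissible linear rules for two Gaussian classes. Our elliptical result shows that standard surrogates recover those with both error rates below $1/2$.

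Our treatment of the hinge loss builds on two known ideas. First, SVMs are related to reduced convex hulls and to tail means (Bennett and Bredensteiner, 2000; Gotoh and Takeda, 2005; Norton et al., 2017). Proposition 6 is a two-class form of this relation. Second, Huang et al. (2019) compare centroids of caps of a log-concave measure with its floating bodies, with constants $1/e$ and $1-1/e$. Proposition 7 is a one-dimensional form of their comparison, with a refined second constant. For smooth losses we need a different inequality, Proposition 3, which we believe is new. Related estimates compare halfspace depth with the Cramér transform (Brazitikos and Chasapis, 2024).

## 3. Theoretical Framework and Analysis

We first introduce the pivot and derive the general guarantee. We then sharpen it for the hinge loss, where the costs and the threshold are explicit.

### 3.1 The Pivot of a Cost-Sensitive Fit

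The slope of the loss reweights each class towards its difficult examples. At a fit, the two reweighted classes have the same mean.

**Proposition 2.** *Fits exist for the hinge loss and for regular losses. For a regular loss, the fit $s_c$ is unique, and it is non-constant if $\mu_+\ne\mu_-$. The point*
$$z_c=\frac{\mathbb E[g(s_c(X_+))\,X_+]}{\mathbb E\,g(s_c(X_+))}=\frac{\mathbb E[g(-s_c(X_-))\,X_-]}{\mathbb E\,g(-s_c(X_-))}$$
*is well defined and depends continuously on $c$.*

We call $z_c$ the pivot. In general $s_c(z_c)\ne0$, so the decision boundary must be shifted to pass through it. The next inequality shows why this shift is useful.

**Proposition 3.** *Let $g$ come from a regular loss and let $X$ have a log-concave density. Let $v$ be a non-constant score with $Z=\mathbb E\,g(v(X))>0$, and put $z=\mathbb E[g(v(X))X]/Z$. For every closed halfspace $H$ containing $z$,*
$$\mathbb P\big(v(X)\le v(z)\big)\le\min\{\,e\,\mathbb P(X\in H),\ 1-1/e\,\}.$$
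*If $X$ is elliptical, the left side is at most $\mathbb P(X\in H)$.*

In other words, the direction of the reweighting attains the halfspace depth of the reweighted mean within a factor $e$. At a fit, this holds for both classes with the same point and the same hyperplane.

### 3.2 Approximating Every Linear Classifier

**Proposition 4.** *Let the loss be regular or the hinge loss. For every score $u$ and every $\delta>0$, there are costs $c$ such that every fit $s$ has a threshold $\tau$ with*
$$\varepsilon_+(s-\tau)\le e\,\varepsilon_+(u)+\delta,\qquad \varepsilon_-(s-\tau)\le e\,\varepsilon_-(u)+\delta .$$
*If $\varepsilon_\pm(u)<1/e$, we may also require $\varepsilon_\pm(s-\tau)\le1-1/e$. If both classes are elliptical and $\varepsilon_\pm(u)<1/2$, the displayed bounds hold with $1$ in place of $e$.*

Only the ratio of the costs matters. A family with two parameters therefore approximates all linear classifiers, whatever the dimension.

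**Corollary 5.** *Let the loss be regular or the hinge loss.*

1. *For every prior, $1-J^{\rm CST}\le e\,(1-J^\star)$.*
2. *If $\nu\ge2$ and $J^\star>1-1/e$, then $J^{\rm CST}\ge(e-1)/e^2$.*
3. *If $\nu\ge2$, both classes are elliptical and $J^\star>1/2$, then $J^{\rm CST}=J^\star$.*

### 3.3 The Hinge Loss

For an integrable variable $Y$ with quantile function $Q$, and $0<\alpha<1$, the lower tail mean is
$$T_\alpha(Y)=\frac1\alpha\int_0^\alpha Q(p)\,dp=\max_{q\in\mathbb R}\Big\{q-\frac1\alpha\,\mathbb E(q-Y)_+\Big\}.\tag{3}$$
The maximum is attained at $q=Q(\alpha)$ (Rockafellar and Uryasev, 2000). For a pair $\alpha=(\alpha_+,\alpha_-)\in(0,1)^2$, call a non-constant score $u$ *$\alpha$-safe* if
$$T_{\alpha_+}(u(X_+))\ge0\quad\text{and}\quad T_{\alpha_-}(-u(X_-))\ge0.$$
For the hinge loss, define the threshold
$$\tau(s)=\frac{R_-(s)-R_+(s)}{R_-(s)+R_+(s)}.\tag{4}$$
It is unchanged when both costs are multiplied by the same constant.

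**Proposition 6.** *Take the hinge loss and $c=(1/\alpha_+,1/\alpha_-)$, with $\alpha\in(0,1)^2$.*

1. *If an $\alpha$-safe score exists, then $\min R_c\le2$.*
2. *If $R_c(s)\le2\rho$ and $\rho\alpha_\pm<1$, then $s-\tau(s)$ is $\rho\alpha$-safe.*

To pass between tail means and error rates, we use the function
$$\gamma(\alpha)=1-\exp\int_0^1\ln(1-\alpha p)\,dp=1-\frac1e(1-\alpha)^{-(1-\alpha)/\alpha}.$$
A geometric mean of positive affine functions is concave, so $\gamma$ is convex on $[0,1]$. It is increasing, with $\gamma(0)=0$, $\gamma'(0)=1/2$ and $\gamma(1)=1-1/e$. Hence
$$\alpha/2\le\gamma(\alpha)\le(1-1/e)\,\alpha.\tag{5}$$

**Proposition 7.** *Let $Y$ have a log-concave density on $\mathbb R$, and let $0<\alpha<1$. Then*
$$\mathbb P(Y\le0)\le\alpha/e\quad\Longrightarrow\quad T_\alpha(Y)\ge0\quad\Longrightarrow\quad\mathbb P(Y\le0)\le\gamma(\alpha).$$

### 3.4 Algorithm for $F_\beta$ Maximization

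Proposition 6 does not require an exact minimizer. It therefore gives a guarantee for a finite grid and an approximate solver.

> **Algorithm 1** (grid size $n\ge1$, tolerance $\eta\ge0$).
>
> 1. For $i=1,\dots,n$, set $t=i/(n+1)$ and $c=\big(1/t,\ \nu/(1-t)\big)$.
> 2. For each of these costs, find a score $s_i$ with hinge risk $R_c(s_i)\le(1+\eta)\min R_c$.
> 3. Return the classifier $s_i-\tau(s_i)$ with the largest $F_\beta$.

**Proposition 8.** *Let $\nu\ge2$ and $\rho=(1+1/n)(1+\eta)$. If $e\rho(1-J^\star)<1$, the output of Algorithm 1 satisfies*
$$1-J\le\gamma\big(e\rho(1-J^\star)\big)\le(e-1)\,\rho\,(1-J^\star).$$
*In particular, if $J^\star>1-1/e$, the hinge loss gives $1-J^{\rm CST}\le(e-1)(1-J^\star)$ and $J^{\rm CST}\ge1/e$.*

The grid size does not depend on the dimension or the imbalance. The scores $s_i$ may come from regularized training on a sample, provided their population risks meet the tolerance. Choosing the threshold that maximizes $F_\beta$ can only improve on (4).

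In Algorithm 1, a positive example weighs $\beta^2(1-t)/t$ times as much as a negative one. For $\beta=1$ and $n=19$, this is exactly the extended grid in the experiments of Puthiya Parambath et al. (2015). With that grid, exact fits and $F_1^\star=0.9$, the guaranteed $F_1$ is about $0.84$.

### 3.5 Beyond Binary $F$-measure

**Remark 9.** In multilabel classification with one linear score per label, suppose that our assumptions hold for each label. Applying Proposition 4 label by label approximates all $2L$ error rates of the $L$ labels within a factor $e$. Summing the errors and using (1), the bound $1-J^{\rm CST}\le e(1-J^\star)$ also holds for the micro-averaged index, which determines the micro-$F_\beta$-measure. This argument uses a separate cost and threshold for each label.

## 4. Relationship to Multi-Objective Optimization

Exact cost-sensitive classification is the weighted-sum method applied to the two error rates. It reaches only the Pareto points on the boundary of the convex hull of the achievable errors. Proposition 4 approximates every Pareto point. For the SVM there is a direct explanation: it approximately minimizes the weighted *maximum* of the errors, known as the Tchebycheff scalarization.

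**Corollary 10.** *Let $\kappa=\inf_u\max\{c_+\varepsilon_+(u),\,c_-\varepsilon_-(u)\}$, and assume $e\kappa<\min\{c_+,c_-\}$. Every hinge fit $s$ for the costs $c$ satisfies*
$$\max\{c_+\varepsilon_+(s-\tau(s)),\ c_-\varepsilon_-(s-\tau(s))\}\le(e-1)\,\kappa .$$

The two scalarizations call for different costs. Suppose that the best linear classifier has false negative and false positive probabilities ${\rm FN}^\star,{\rm FP}^\star>0$. The *0-1* reduction weighs positive against negative examples in the ratio $(1+\beta^2-F_\beta^\star)/F_\beta^\star$, which is at least $1$ for $F_1$. Corollary 10 approximates that classifier with the ratio ${\rm FP}^\star/{\rm FN}^\star$, which may be smaller than $1$. This gives a reason to search outside the interval prescribed by pseudo-linearity.

## 5. Worst-Case Examples

### 5.1 Limits of Convex Surrogates

The following examples apply to all convex losses at once.

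**Proposition 11.** *For every $\beta,\delta>0$ there are three problems with $\nu\ge2$ such that, for every convex, non-increasing, non-constant loss $\ell:\mathbb R\to[0,\infty)$:*

1. *the first has $d=1$, $J^\star>1-1/e-\delta$ and $J^{\rm CST}<\delta$;*
2. *the second has $d=1$, Gaussian classes, $J^\star>1/2-\delta$ and $J^{\rm CST}<\delta$;*
3. *the third has $d=2$, $J^\star>1-1/e$ and $J^{\rm CST}<1/e+\delta$.*

*The same holds if any penalty $\lambda\|w\|^2$ with $\lambda\ge0$ is added to the risk.*

The first example shows that the factor $e$ in Proposition 4 and Corollary 5 is optimal, and that the critical level is exactly $J^\star=1-1/e$. The second shows that it is exactly $1/2$ for elliptical classes. The third shows that no convex loss improves either constant, $e-1$ or $1/e$, in Proposition 8.

### 5.2 Importance of Thresholding and of Cost Asymmetry

**Proposition 12.** *Take the hinge loss. For every $\beta,\delta>0$ there are two problems with $\nu\ge2$ such that:*

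1. *the first has $d=3$, $J^\star>1-1/e$ and $J^{\rm CS}\le\delta$;*
2. *the second has $d=1$, $J^\star>\dfrac{e\beta^2}{1+e\beta^2}-\delta$ and $J^{\rm T}\le\delta$.*

For $\beta=1$ and small $\delta$, both problems lie above the critical level. Costs and thresholds together then guarantee $F_1\ge2/(e+1)$, while either one alone can give an $F_1$ arbitrarily close to zero. The second example uses the known possibility of a constant SVM solution (Rifkin et al., 1999). For large $\beta$, it shows that thresholding alone can fail even when $F_\beta^\star$ is close to $1$.

## 6. Conclusion

For log-concave classes, a standard convex surrogate with a tuned cost and threshold approximates every linear classifier within the optimal factor $e$. We located the level at which the resulting guarantee on the $F$-measure becomes positive. Above that level, the hinge loss has the best uniform approximation factor of any convex loss, and it needs both adjustments to attain it.

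Two quantitative questions remain open. Above the critical level, the best uniform factor for the logistic loss lies between $e-1$ and $e$. For the hinge loss, the curve $\gamma(e(1-J^\star))$ is sharp as $J^\star$ decreases to $1-1/e$, but we have not shown it to be sharp at intermediate levels. Our results concern population risks and do not cover multimodal classes.

## Appendix A. Proofs of Propositions and Corollaries

For a regular loss, let $\theta$ be the right derivative of $-\ln g$ on $(-\infty,t_0)$. It is positive and non-decreasing, and it tends to $0$ at $-\infty$. Since $g$ tends to $0$ at $t_0$,
$$g(t)=\int_{-\infty}^{t_0}\mathbf 1\{t\le q\}\,\theta(q)g(q)\,dq.\tag{6}$$
Both $g(t)$ and $\ell(t)$ are $O(e^{a|t|})$ for every $a>0$. By Theorem 1, the expectations below are therefore finite and continuous in the score, and the risk can be differentiated under the expectation.

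### Proof of Proposition 2

Each of the losses is at least a positive multiple of $(-t)_+$. The function
$$s\mapsto\mathbb E(-s(X_+))_++\mathbb E(s(X_-))_+$$
is continuous and positively homogeneous. By non-separability it is positive for $s\ne0$. Hence $R_c$ is coercive, locally uniformly in $c$, and fits exist.

Let the loss be regular, let $s$ be a fit, and put $Z_\pm=\mathbb E\,g(\pm s(X_\pm))$. The derivatives in $b$ and $w$ vanish, so
$$c_+Z_+=c_-Z_-,\qquad c_+\mathbb E[g(s(X_+))X_+]=c_-\mathbb E[g(-s(X_-))X_-].$$
If $Z_+=Z_-=0$, then $\pm s(X_\pm)\ge t_0>0$ almost surely, which contradicts non-separability. Dividing the second equation by the first gives the two expressions for $z_c$. For a constant $s$ they would give $\mu_+=\mu_-$.

Suppose that $s'\ne s$ is another fit. Then $s'(X_+)\ne s(X_+)$ almost surely. On the event $s(X_+)<t_0$, which has positive probability, $\ell$ is not affine between these two values. So $(s+s')/2$ has a strictly smaller risk, a contradiction. Uniqueness, continuity of the risk and locally uniform coercivity imply that $s_c$ is continuous in $c$. The same follows for $z_c$. $\square$

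### Proof of Proposition 3

Write $H=\{u\le0\}$ with $u$ a non-constant score. Put $U=u(X)$, $V=v(X)$ and $m=v(z)$. Let $G_U,G_V$ be the distribution functions and $f$ the density of $V$. Let $\mathbb Q$ be the law of $X$ reweighted by $g(V)/Z$. Since $m=\mathbb E_{\mathbb Q}V$, we have $m<t_0$ and $G_V(m)>0$.

The function $\ln G_U$ is concave and non-decreasing, and $\mathbb E_{\mathbb Q}U=u(z)\le0$. Jensen's inequality gives
$$Z\ln G_U(0)\ge\mathbb E[g(V)\ln G_U(U)].$$
The variable $G_U(U)$ is uniform on $(0,1)$. For any event $B$ of probability $p$, we therefore have
$$\mathbb E[\mathbf 1_B\ln G_U(U)]\ge\int_0^p\ln y\,dy=p\ln p-p.$$
Apply this to $B=\{V\le q\}$ and integrate using (6). Since $\int G_V\,\theta g=Z$, we obtain
$$Z\ln G_U(0)\ge\int_{-\infty}^{t_0}G_V(q)\ln G_V(q)\,\theta(q)g(q)\,dq-Z.\tag{7}$$

The tangent to the concave function $\ln G_V$ at $q$ lies above it at $m$. Thus, for almost every $q$,
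$$G_V(q)\ln G_V(q)\ge G_V(q)\ln G_V(m)+f(q)(q-m),$$
where both sides vanish to the left of the support. Because $\theta$ is non-decreasing,
$$\int_{-\infty}^{t_0}(q-m)\,\theta(q)g(q)f(q)\,dq\ge\theta(m)\int_{-\infty}^{t_0}(q-m)\,g(q)f(q)\,dq=0.$$
Substituting in (7) gives $Z\ln G_U(0)\ge Z\ln G_V(m)-Z$. This is $G_V(m)\le e\,G_U(0)$.

Next, $\mathbb P(V\le m)\le\mathbb Q(V\le m)$ because $g$ is non-increasing. The law $\mathbb Q$ is log-concave with mean $z$, so Theorem 1 bounds the right side by $1-1/e$.

In the elliptical case, an affine change of variables makes $X$ spherically symmetric and $v$ an increasing function of $x_1$ alone. By symmetry and the monotonicity of $g$, we have $z=(-\lambda,0,\dots,0)$ with $\lambda\ge0$. A halfspace containing $z$ has the form $\{\langle n,x\rangle\le a\}$ with $\|n\|=1$ and $a\ge-\lambda$. Its probability is at least $\mathbb P(X_1\le-\lambda)=G_V(m)$. $\square$

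### Proof of Proposition 4

Let $K=e$ for the general statement and $K=1$ for the elliptical one. In the general statement, if one error rate of $u$ is at least $1/e$, a constant classifier suffices. We may therefore assume $\varepsilon_\pm(u)<1/e$ when $K=e$, and we have $\varepsilon_\pm(u)<1/2$ when $K=1$. Then $u$ is non-constant. By Theorem 1 in the first case and by symmetry in the second,
$$u(\mu_-)<0<u(\mu_+).\tag{8}$$

**Regular losses.** By (8), every fit is non-constant. Put $\tau_c=s_c(z_c)$. Proposition 3, applied to $(X_+,s_c)$ and to $(X_-,-s_c)$, shows that both error rates of $s_c-\tau_c$ are at most $1-1/e$, and that
$$u(z_c)\le0\ \Rightarrow\ \varepsilon_+(s_c-\tau_c)\le K\varepsilon_+(u),\qquad u(z_c)\ge0\ \Rightarrow\ \varepsilon_-(s_c-\tau_c)\le K\varepsilon_-(u).$$
If $u(z_c)=0$ for some $c$, we are done. Otherwise $u(z_c)$ has constant sign, by continuity. Exchanging the classes if necessary, assume $u(z_c)<0$ for all $c$. The bound on $\varepsilon_+$ then holds for every $c$, and it suffices to find $c$ with $\varepsilon_-(s_c-\tau_c)<\delta$.

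Suppose instead that $\varepsilon_-(s_c-\tau_c)\ge\delta$ for all $c$. Fix $c_-=1$ and let $c_+\to0$. We show that $z_c\to\mu_+$, which contradicts (8). We drop the index $c$.

*Step 1: the threshold tends to $-t_0$.* Comparing $s$ with a constant score $-B$ gives
$$\delta\,\ell(-\tau)\le\mathbb E\,\ell(-s(X_-))\le c_+\ell(-B)+\ell(B).$$
Since $B$ can be arbitrarily large, $\ell(-\tau)\to0$. Also $-\tau<t_0$, because $-\tau$ is a mean of $-s(X_-)$ under a weight that vanishes on $[t_0,\infty)$. Hence $-\tau\to t_0$ and $g(-\tau)\to0$.

*Step 2: control of the slope.* Put $\sigma=\|w\|$ and $V_\pm=(s(X_\pm)-\tau)/\sigma$. Monotonicity of $g$ gives $s(\mu_-)\le\tau\le s(\mu_+)$. Therefore
$$|V_\pm|\le\|X_\pm\|+\max\{\|\mu_+\|,\|\mu_-\|\}.\tag{9}$$
By Theorem 1, the projections of $X_-$ on unit vectors have uniformly bounded densities. Since $\mathbb P(V_->0)\ge\delta$, there is $r>0$, independent of $c$, with $\mathbb P(V_->r)\ge\delta/2$.

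The definition of $\tau$ gives $\mathbb E[V_-\,g(-\tau-\sigma V_-)]=0$. Comparing the positive and negative parts,
$$\tfrac12\,r\delta\,g(-\tau-\sigma r)\le g(-\tau)\,\mathbb E|V_-|.$$
So $g(-\tau-\sigma r)\le C\,g(-\tau)$ for a constant $C$. By Step 1, it follows that $-\tau-\sigma r\to t_0$.

If $t_0<\infty$, this gives $\sigma\to0$. If $t_0=\infty$, then eventually $-\tau-\sigma r\ge0$, so $e^{\theta(0)\sigma r}\le C$. In that case $\sigma$ is bounded and $\tau\to-\infty$.

*Step 3: the positive weights become uniform.* Recall that $\theta$ tends to $0$ at $-\infty$. In both cases of Step 2, we thus have $\sigma\theta(\tau)\to0$, and $g(\tau+\sigma V_+)/g(\tau)\to1$ pointwise. By log-concavity this ratio is at most $\exp(\sigma\theta(\tau)|V_+|)$. Dominated convergence, justified by (9) and Theorem 1, gives $z_c\to\mu_+$.

**Hinge loss.** We use Propositions 6 and 7, whose proofs are independent of this one. In both cases below we may decrease $\delta$.

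For $K=e$, take $\alpha_\pm=e\varepsilon_\pm(u)+\delta<1$ and $c_\pm=1/\alpha_\pm$. The score $u$ is $\alpha$-safe by Proposition 7. By Proposition 6, so is $s-\tau(s)$ for every fit $s$. Its error rates are at most $\gamma(\alpha_\pm)\le\min\{\alpha_\pm,1-1/e\}$.

For $K=1$, fix one class. Let $S$ be a coordinate of its spherically symmetric vector, with distribution function $G$. For any non-constant score $v$, the signed value $\pm v(X_\pm)$ has the law of $\sigma(a+S)$ for some $\sigma>0$ and $a\in\mathbb R$. The error rate is $G(-a)$, and the tail mean at level $\alpha$ is non-negative exactly when $-a\le T_\alpha(S)$.

Since $T_\alpha(S)$ is interior to the support of $S$, this condition is equivalent to an error rate of at most $\pi(\alpha):=G(T_\alpha(S))$. The function $\pi$ is continuous on $(0,1)$, with limits $0$ and $1/2$ at the endpoints. For each class, choose $\alpha_\pm$ with $\pi(\alpha_\pm)=\varepsilon_\pm(u)+\delta<1/2$. Then $u$ is $\alpha$-safe, and Proposition 6 gives the result. $\square$

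### Proof of Corollary 5

Part 1 follows from Proposition 4 and (1), by letting $\delta\to0$ and $J(u)\to J^\star$. For part 3, every $u$ with $J(u)>1/2$ has $\varepsilon_\pm(u)<1/2$ by (2), so the elliptical statement applies.

For part 2, take $u$ with $J(u)>1-1/e$. By (2), $\varepsilon_\pm(u)<1/e$. With $y=1-e\varepsilon_+(u)$, the assumption on $J(u)$ reads $\nu\varepsilon_-(u)<y/(e-1)$. Proposition 4 gives
$$J^{\rm CST}\ge\frac{\max\{y,1/e\}}{1+ey/(e-1)}.$$
The right side is smallest at $y=1/e$, where it equals $(e-1)/e^2$. $\square$

### Proof of Proposition 6

1. Let $u$ be $\alpha$-safe and let $q_\pm$ be the $\alpha_\pm$-quantile of $\pm u(X_\pm)$. These variables have densities, so (3) gives
$$0<\mathbb E\big(q_\pm\mp u(X_\pm)\big)_+\le\alpha_\pm q_\pm.$$
In particular $q_\pm>0$. The score $s=(2u+q_--q_+)/(q_++q_-)$ satisfies $1\mp s=2(q_\pm\mp u)/(q_++q_-)$. Hence $R_\pm(s)\le2q_\pm/(q_++q_-)$, and $R_c(s)\le2$.

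2. A constant score has risk at least $2\min\{c_+,c_-\}>2\rho$, so $s$ is non-constant. Non-separability gives $R_c(s)>0$. Taking $q=1$ in (3),
$$T_{\rho\alpha_\pm}(\pm s(X_\pm))\ge1-\frac{R_\pm(s)}\rho\ge1-\frac{2R_\pm(s)}{R_c(s)}=\pm\tau(s).$$
Tail means commute with translations, which gives the claim. $\square$

### Proof of Proposition 7

Let $G$ and $Q$ be the distribution and quantile functions of $Y$, and let $p=G(0)$. Both implications are immediate if $p\in\{0,1\}$. Otherwise, the tangents at $0$ to the concave functions $\ln G$ and $\ln(1-G)$ give $\lambda,\lambda'>0$ with
$$G(y)\le pe^{\lambda y},\qquad1-G(y)\le(1-p)e^{-\lambda'y}.$$
Taking $y=Q(t)$ yields
$$\frac1\lambda\ln\frac tp\le Q(t)\le\frac1{\lambda'}\ln\frac{1-p}{1-t}.$$
Averaging over $t\in(0,\alpha)$,
$$\frac1\lambda\ln\frac\alpha{ep}\le T_\alpha(Y)\le\frac1{\lambda'}\ln\frac{1-p}{1-\gamma(\alpha)}.$$
The two implications follow. $\square$

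### Proof of Proposition 8

Take a score $u$ with $e\rho D<1$, where $D=1-J(u)$. Write $\varepsilon=\varepsilon(u)$ and $W=\varepsilon_++\nu\varepsilon_->0$. Choose $i=\max\{1,\lceil n\varepsilon_+/W\rceil\}$ and $t=i/(n+1)$. Then $i\ge n\varepsilon_+/W$ and $n+1-i\ge n\nu\varepsilon_-/W$. Consequently
$$a:=\big(\rho Wt,\ \rho W(1-t)/\nu\big)\succeq(1+\eta)\,\varepsilon,$$
and
$$D_a:=\frac{a_++\nu a_-}{1+\nu a_-}\le\frac{\rho W}{1+\nu\varepsilon_-}=\rho D<\frac1e.$$
Applying (2) to the pair $a$ gives $a_\pm\le D_a<1/e$.

Put $\alpha=ea/(1+\eta)$. By Proposition 7, $u$ is $\alpha$-safe. The $i$-th costs of the algorithm are proportional to $(1/\alpha_+,1/\alpha_-)$. With this normalization, Proposition 6 gives $R_c(s_i)\le2(1+\eta)$ and shows that $s_i-\tau(s_i)$ is $ea$-safe.

By Proposition 7 and the convexity of $\gamma$, the error rates of this classifier are at most
$$\gamma(ea_\pm)\le k\,a_\pm,\qquad k=\gamma(eD_a)/D_a.$$
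By (5), $k\ge e/2>1$. Then (1) bounds its value of $1-J$ by $kD_a=\gamma(eD_a)\le\gamma(e\rho D)$. Let $D$ decrease to $1-J^\star$ and use (5) to obtain the first claim. For the second, take $\eta=0$ and let $n\to\infty$. $\square$

### Proof of Corollary 10

Take $\kappa'>\kappa$ with $e\kappa'<\min\{c_+,c_-\}$, and put $\alpha_\pm=e\kappa'/c_\pm$. Some score has error rates at most $\alpha_\pm/e$, and it is $\alpha$-safe by Proposition 7. By Proposition 6, so is $s-\tau(s)$. Its error rates are at most $\gamma(\alpha_\pm)\le(e-1)\kappa'/c_\pm$. Let $\kappa'$ decrease to $\kappa$. $\square$

### Proof of Proposition 11

In this proof and the next, $\zeta,\zeta_i$ are exponential variables of mean $1$ and $\xi,\xi_i$ are standard Gaussian variables, all independent. Any value of $\nu$ can be obtained by choosing $P$. In every example the positive support lies inside the negative support, so the problem is not separable.

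We use the following observation.

$(\ast)$ *Suppose that, in each class, the first coordinate has mean zero and is independent of the others, and that it is Gaussian in the negative class. Then every fit has $w_1=0$.*

Indeed, by conditional Jensen's inequality, replacing $w_1\ne0$ by $0$ does not increase $R_+$ or the penalty. It strictly decreases $R_-$, because a Gaussian variable has full support and $\ell$ is not affine.

*Parts 1 and 2.* Let $X_-=\sigma\xi_1$. Let $X_+=1-\zeta$ for part 1 and $X_+=\xi_2$ for part 2. By $(\ast)$, all fits are constant. So $J^{\rm CST}\le1/(1+\nu)<\delta$ for large $\nu$. With $\nu$ fixed, let $\sigma\to0$. The error rates of the score $x-\sqrt\sigma$ tend to $(1/e,0)$ in part 1 and to $(1/2,0)$ in part 2.

*Part 3.* Take $\nu=4$ and $a\in(0,1)$ with $e^{a-1}<1/e+\delta$. Let
$$X_+=(1-\zeta_1,\ \zeta_2-1+a),\qquad X_-=\sigma(\xi_1,\xi_2).$$
Every fit has $w_1=0$ by $(\ast)$. If $w_2<0$, Jensen's inequality gives
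$$\mathbb E\,\ell(s(X_+))\ge\ell(b+w_2a)\ge\ell(b),\qquad\mathbb E\,\ell(-s(X_-))>\ell(-b),$$
so the constant score $b$ would be better. A thresholded fit is therefore constant, with $J\le1/5$, or it predicts the positive class on a set $\{x_2>h\}$. If $h\ge0$, then $J\le\mathbb P(\zeta_2>1-a)=e^{a-1}$. If $h<0$, then $\varepsilon_-\ge1/2$ and $J\le1/3$. Thus $J^{\rm CST}\le e^{a-1}$ for every $\sigma$.

Now consider the score $x_1+\frac a{1-a}x_2-\sqrt\sigma$. As $\sigma\to0$, we have $\varepsilon_-\to0$ and
$$\varepsilon_+\to\mathbb P\Big(\zeta_1\ge1-a+\tfrac a{1-a}\zeta_2\Big)=(1-a)e^{a-1}<\frac1e.$$
So $J^\star>1-1/e$ for small $\sigma$. $\square$

### Proof of Proposition 12

*Part 1.* Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The ratio $M=\varphi/\Phi$ is positive and strictly decreasing. Choose, in this order,

- $B>0$ with $\Phi(1-B)\le\delta$;
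- $a\in(0,1/4]$ with $2a\le M(4B)$;
- $\nu\ge2$ with $1/(1+\nu\Phi(-2B))\le\delta$.

For $\sigma>0$, let
$$X_+=(1-\zeta,\ a+\xi_2,\ a^2+\xi_3),\qquad X_-=(\sigma\xi_1,\ \xi_2,\ \sigma\xi_3).$$
As $\sigma\to0$, the score $x_1+a^2x_3-\sqrt\sigma$ has $\varepsilon_-\to0$ and
$$\varepsilon_+\to\mathbb P(\zeta\ge1+a^4+a^2\xi_3)\le\mathbb E\,e^{-1-a^4-a^2\xi_3}=e^{-1-a^4/2}<\frac1e.$$
Fix $\sigma$ small enough that $J^\star>1-1/e$.

Let $s$ be a fit for any costs. If $s$ is constant, then $J(s)\le1/(1+\nu)\le\delta$. Otherwise, by $(\ast)$, $s$ is an increasing affine function of $\langle n,y\rangle$, where $y=(x_2,x_3)$ and $n=(n_2,n_3)$ is a unit vector. Put
$$m=(a,a^2),\qquad\Sigma={\rm diag}(1,\sigma^2),\qquad r=\langle n,\Sigma n\rangle^{1/2}\ge|n_2|.$$
Define $k_\pm$ so that $s=1$ at $\langle n,y\rangle=\langle n,m\rangle+k_+$ and $s=-1$ at $\langle n,y\rangle=-rk_-$. The fit predicts the positive class when
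$$\langle n,y\rangle>h:=\tfrac12\big(\langle n,m\rangle+k_+-rk_-\big).$$

The hinge risk is differentiable at a non-constant score. Its first-order conditions equate the mean of $y$ over the positives with $s<1$ and its mean over the negatives with $s>-1$. For Gaussian vectors this reads
$$m=M(k_+)\,n+M(k_-)\,\Sigma n/r.\tag{10}$$
It follows that $n_2,n_3>0$ and $M(k_+)\le\langle n,m\rangle\le2a$. In particular $k_+\ge4B$ and $0<\langle n,m\rangle\le1$.

We claim that $r<1/2$ implies $h\ge B$. If $r<1/2$, then $n_3>1/2$, and the second coordinate of (10) gives $M(k_+)\le2a^2$. The first coordinate gives $a\le M(k_+)+M(k_-)$, so
$$M(k_-)\ge a-2a^2\ge2a^2\ge M(k_+).$$
Hence $k_-\le k_+$ and $h\ge(1-r)k_+/2\ge B$, as claimed.

Two cases remain. If $h\ge B$, then $J(s)\le1-\varepsilon_+(s)\le\Phi(1-B)\le\delta$. If $h<B$, then $r\ge1/2$, so $\varepsilon_-(s)=\Phi(-h/r)\ge\Phi(-2B)$. The choice of $\nu$ again gives $J(s)\le\delta$.

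*Part 2.* Take $P$ small enough that $\nu\ge2$, $1/(1+\nu)\le\delta$ and $L:=\ln\frac{1-P}P>1$. For $\sigma\in(0,1)$, put $x_0=L+1-\sigma$. Let $X_-=\zeta$ and let $X_+$ be uniform on $[x_0-\sigma,x_0+\sigma]$.

The score $x-x_0+\sigma$ has $\varepsilon_+=0$ and $\nu\varepsilon_-=e^{2\sigma-1}/\beta^2$. This gives the bound on $J^\star$ for small $\sigma$.

Define
$$\omega(x)=(1-\sigma/L)\,\mathbf 1\{x>L\}+(\sigma/L)\,e^{-L}.$$
Then $0<\omega<1$, $\mathbb E\,\omega(\zeta)=e^{-L}$ and $\mathbb E[\zeta\,\omega(\zeta)]=e^{-L}x_0$. For $c=(P,1-P)$ and any score $s$,
$$R_c(s)\ge P\,(1-s(x_0))+(1-P)\,\mathbb E\big[\omega(\zeta)(1+s(\zeta))\big]=2P.$$
Equality requires $1+s(\zeta)=0$ almost surely, and the constant score $-1$ attains it. This score is therefore the only cost-insensitive fit, and $J^{\rm T}\le1/(1+\nu)\le\delta$. $\square$
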